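# Sharp PAC bounds for continuous Linear Parameter-Varying systems with an arbitrary stability margin

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the learning of continuous-time Linear Parameter-Varying (LPV) systems from $N$ independent trajectories. The known Probably Approximately Correct (PAC) bounds that depend on neither the time horizon nor the state dimension require a weighted $H_2$ norm whose weight $\lambda$ is at least the number $n_p$ of scheduling variables. We remove this requirement. For systems with any decay rate $\mu>0$ and any $\lambda\le n_p$, put $\theta=2\mu/(n_p-\lambda+2\mu)$. The worst-case generalization gap has order exactly $N^{-\theta/2}$. If the underlying Lyapunov inequality and its dual both have bounded certificates, the optimal exponent rises to $\min\{\theta,1/2\}$. In that case the rate $N^{-1/2}$ holds whenever $\lambda>n_p-2\mu$.

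## 1. Introduction

An LPV system is a linear differential equation whose coefficients are driven by a second input, the scheduling signal. Bilinear and switched linear systems are examples. Many neural ODEs also take this form when the activation pattern is read as a scheduling signal. Such models are run for long times and with many states, so one wants generalization bounds that involve neither quantity.

Rácz, Petreczky and Daróczy [1, Theorem 4.3] proved such a bound, of order $N^{-1/2}$. Their stability condition asks for a margin $\lambda\ge n_p$, which is much more than exponential stability. It can fail even when the scheduling only rotates the state and all free trajectories decay at the same rate.

Our main result, Theorem 4.3, contains their theorem as an endpoint and covers every margin, including negative ones. Theorem 5.3 gives lower bounds that hold for every learning algorithm. With $\theta$ as in the abstract, the worst-case rates are as follows.

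| Information about the family | Range | Rate |
|---|---|---|
| Weighted $H_2$ norm [1, 2] | $\lambda\ge n_p$ | $N^{-1/2}$ |
| Weighted $H_2$ norm, decay rate $\mu$ | $\lambda\le n_p$ | $N^{-\theta/2}$ |
| Primal and dual certificates, decay rate $\mu$ | $\lambda>n_p-2\mu$ | $N^{-1/2}$ |
| Primal and dual certificates, decay rate $\mu$ | $\lambda\le n_p-2\mu$ | $N^{-\theta+o(1)}$ |

The upper bound in the second row follows by truncating the memory. The last two rows need a different argument. We cut each impulse response in the middle and write it as the inner product of a forward state and a backward state. Each half has a large Volterra norm, but stability keeps both states small. As a result, only one of the two Volterra norms enters the bound, instead of their product.

## 2. Related results

The closest works are [1] and its revision [2]. Both assume $\lambda\ge n_p$, and we take the weighted $H_2$ norm and the Hilbert space representation of the output from them. The bounds for neural and controlled ODEs in [3, 4, 5] grow with the horizon. The length-independent bound of [6] concerns networks with time-invariant linear layers. That of [7], for selective state-space models, grows with the state dimension. The minimax rates of [8] concern fractional Brownian inputs on a fixed interval, and [9] treats finitely parametrized discrete-time models learned from one trajectory.

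Several ingredients of our proofs have precedents.

- Truncation is the usual way to exploit fading memory; see for example [10].
- Balle and Mohri [11] split words into prefixes and suffixes, and combine trace-norm duality with matrix concentration, to study weighted automata.
- The reweighting in Lemma 4.6 is an analogue of the smoothed weighted trace norm of [12].
- The lower bounds use the Hadamard sign encoding familiar from Bernstein and Vazirani [13], and Erlang's method of stages to build a clock.

## 3. Problem statement

An LPV system $\Sigma$ with scalar output is given by

$$\dot x=A(p(t))x+B(p(t))u(t),\qquad x(0)=0,\qquad y_\Sigma(u,p)(t)=C(p(t))x(t).$$

Here $A(p)=A_0+\sum_{i=1}^{n_p}p_iA_i$ with $n_p\ge1$, and likewise for $B$ and $C$. The signals are piecewise continuous and $p(t)\in[-1,1]^{n_p}$. We fix a family $\mathfrak L$ of such systems, whose state dimensions may be unbounded. Unmarked norms are Euclidean, Hilbert or operator norms.

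Let $\Phi_p(t,s)$ be the transition matrix. Then

$$y_\Sigma(u,p)(T)=\int_0^T h_{p,T}(t)\,u(T-t)\,dt,\qquad h_{p,T}(t)=C(p(T))\,\Phi_p(T,T-t)\,B(p(T-t)).\tag{1}$$

For a word $I=(i_1,\dots,i_k)$ over $\{1,\dots,n_p\}$ and times $0<s_1<\dots<s_k<t$, let

$$\Gamma_I(t,s)=e^{A_0(t-s_k)}A_{i_k}\cdots e^{A_0(s_2-s_1)}A_{i_1}e^{A_0s_1},\qquad \Gamma_\emptyset(t)=e^{A_0t}.$$

We write $\sum_I\int ds$ for the sum over all words of the integrals over these simplices. The weighted $H_2$ norm of [1] and the weighted energy-to-peak gain are

$$\|\Sigma\|_{\lambda,H_2}^2=\int_0^\infty e^{\lambda t}\sum_{l,l'=0}^{n_p}\sum_I\int\|C_l\Gamma_I(t,s)B_{l'}\|^2\,ds\,dt,\qquad
\|\Sigma\|_{\mu,\mathrm{pk}}^2=\sup_{T,p}\int_0^Te^{2\mu t}\|h_{p,T}(t)\|^2dt.$$

We also use the Lyapunov operator and its adjoint,

$$\mathcal A(P)=A_0P+PA_0^\top+\sum_{i=1}^{n_p}A_iPA_i^\top,\qquad \mathcal A^*(Q)=A_0^\top Q+QA_0+\sum_{i=1}^{n_p}A_i^\top QA_i .$$

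Throughout, $\lambda\le n_p$ is real, $\mu>0$, and

$$\Delta=n_p-\lambda+2\mu,\qquad \theta=2\mu/\Delta\in(0,1].$$

We consider two alternative stability assumptions.

**Assumption 3.1 (Input-output bounds).** Every $\Sigma\in\mathfrak L$ satisfies $\|\Sigma\|_{\lambda,H_2}\le c_1$ and $\|\Sigma\|_{\mu,\mathrm{pk}}\le g$, where $c_1,g>0$. Here we also allow the endpoint $(\lambda,\mu)=(n_p,0)$, with $\theta=1$.

**Assumption 3.2 (Primal and dual certificates).** There are $M\ge1$ and $c_0>0$ such that every $\Sigma\in\mathfrak L$ has the following properties. First, $\|\Phi_p(t,s)\|\le Me^{-\mu(t-s)}$ for all $p$ and $t\ge s$. Second, there are $P,Q\succeq I$ and $\beta,\gamma>0$ with $\beta\gamma=c_0$ and

$$\mathcal A^*(Q)\preceq-\lambda Q,\qquad \mathcal A(P)\preceq-\lambda P,\qquad \sum_{l=0}^{n_p}\operatorname{tr}(B_l^\top QB_l)\le\beta^2,\qquad \sum_{l=0}^{n_p}C_lPC_l^\top\le\gamma^2 .$$

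Every uniformly exponentially stable system satisfies Assumption 3.2 for some constants, since $\lambda$ may be negative. The following lemma gives the two representations we need.

**Lemma 3.3.** The Hilbert spaces below do not depend on $\Sigma$.

(i) We have $h_{p,T}(t)u(T-t)=\langle w_t,\varphi_t\rangle$ in a Hilbert space $\mathcal H_t$, where $w_t$ depends only on $\Sigma$ and $t$, and $\varphi_t$ does not depend on $\Sigma$. Moreover,

$$\int_0^\infty e^{\lambda t}\|w_t\|^2dt=\|\Sigma\|^2_{\lambda,H_2},\qquad \|\varphi_t\|\le(n_p+1)e^{n_pt/2}\|u(T-t)\|.$$

The identity holds for every real weight. In particular, $\|\Sigma\|_{\mu,\mathrm{pk}}\le(n_p+1)\|\Sigma\|_{n_p+2\mu,H_2}$.

(ii) Under Assumption 3.2 there are operators $V_t,W_t$, depending only on $\Sigma$ and $t$, whose Hilbert–Schmidt norms satisfy $\|V_t\|_{HS}\le\beta e^{-\lambda t/2}$ and $\|W_t\|_{HS}\le\gamma e^{-\lambda t/2}$. For all $p$, $t_0$ and unit vectors $v$,

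$$\Phi_p(t_0+t,t_0)B(p(t_0))v=V_t\psi,\qquad \Phi_p(t_0+t,t_0)^\top C(p(t_0+t))^\top=W_t\chi,$$

where $\psi,\chi$ do not depend on $\Sigma$ and have norm at most $\sqrt{n_p+1}\,e^{n_pt/2}$.

Appendix A contains the proof. In [1, 2] it is assumed that $\|\Sigma\|_{\lambda,H_2}\le c_1$ for a weight $\lambda\ge n_p$. The norm increases with the weight, so by (i) their families satisfy Assumption 3.1 at the endpoint, with $g=(n_p+1)c_1$.

We turn to the learning problem. Fix $T$ and an i.i.d. sample $S=\{(u_j,p_j,y_j)\}_{j=1}^N$. The true and empirical risks are

$$\mathcal L(\Sigma)=\mathbb E\,\ell\big(y_\Sigma(u,p)(T),y\big),\qquad \mathcal L_N(\Sigma)=\frac1N\sum_{j=1}^N\ell\big(y_\Sigma(u_j,p_j)(T),y_j\big).$$

**Assumption 3.4.** The loss is nonnegative, $K_\ell$-Lipschitz in its first argument, and satisfies $\ell(y,y)=0$. Almost surely $|y|\le c_2$ and $\|u\|_{L_2[0,T]}\le L_u$.

Outputs are continuous in the system matrices. Suprema over $\mathfrak L$ can therefore be taken over a countable subfamily and are measurable.

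## 4. Rademacher complexity of LPVs

**Definition 4.1.** With independent uniform signs $\sigma_j$, let

$$R_S(\mathfrak L)=\mathbb E_\sigma\sup_{\Sigma\in\mathfrak L}\frac1N\sum_{j=1}^N\sigma_j\,y_\Sigma(u_j,p_j)(T).$$

**Theorem 4.2** ([14, Theorem 3.3 and Lemma 5.7]). Let Assumption 3.4 hold. Suppose that almost surely $R_S(\mathfrak L)\le r_N$ and $\sup_\Sigma|y_\Sigma(u,p)(T)|\le Y$. Then for $\delta\in(0,1)$, with probability at least $1-\delta$,

$$\sup_{\Sigma\in\mathfrak L}\big(\mathcal L(\Sigma)-\mathcal L_N(\Sigma)\big)\le 2K_\ell\,r_N+K_\ell(Y+c_2)\sqrt{\frac{\log(1/\delta)}{2N}}.\tag{2}$$

Our main theorem supplies $r_N$ and $Y$.

**Theorem 4.3.** Let Assumption 3.4 hold. For every $T$ and $N$, the PAC bound (2) holds in each of the following cases.

(a) Under Assumption 3.1, it holds with $Y=gL_u$ and

$$r_N=k_\theta\,L_u\,g^{1-\theta}\left(\frac{(n_p+1)c_1}{\sqrt N}\right)^{\theta},$$

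where $k_\theta=\theta^{-\theta}(1-\theta)^{\theta-1}\le2$ and $k_1=1$.

(b) Under Assumption 3.2, it holds with $Y=M(n_p+1)c_0L_u/\sqrt{2\mu}$ and

$$r_N=Y\cdot\begin{cases}\dfrac{7\theta}{(2\theta-1)\sqrt N}&\text{if }\theta>1/2,\\[3mm] \dfrac{4\log(eN)}{\sqrt N}&\text{if }\theta=1/2,\\[3mm] \dfrac{4}{\sqrt{1-2\theta}}\left(\dfrac{\log(eN)}{N}\right)^{\theta}&\text{if }\theta<1/2.\end{cases}$$

Part (a) with $\theta=1$ implies the main theorems of [1, 2]. In part (b), the condition $\theta>1/2$ is the same as $\lambda>n_p-2\mu$. Neither bound involves $T$ or the state dimension. Remark 4.7 covers persistent inputs, whose energy grows with $T$.

The next condition is easy to check. The state coordinates may be chosen separately for each system, so its first part is ordinary quadratic stability.

**Assumption 4.4.** There is $a>0$ such that every $\Sigma\in\mathfrak L$ satisfies $A(p)+A(p)^\top\preceq-2\mu I$ on $[-1,1]^{n_p}$, $\|A_i\|\le a$ for $i\ge1$, and $\big(\sum_l\|B_l\|_{HS}^2\big)\big(\sum_l\|C_l\|^2\big)\le c_0^2$.

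**Lemma 4.5.** Under Assumptions 3.4 and 4.4, the conclusion of Theorem 4.3(b) holds with $M=1$ and $\theta=\min\{1,\mu/(n_pa)\}$.

*Proof.* The time change $t'=at$ replaces $(a,\mu,c_0,L_u)$ by $(1,\mu/a,c_0/a,\sqrt aL_u)$ and leaves $Y$ unchanged. For $a=1$, take $P=Q=I$ and $\lambda=\min\{n_p,2\mu-n_p\}$. ∎

For example, let $A_0+\mu I$ be skew-symmetric, and let each $A_i/a$ be skew-symmetric and orthogonal. Then $\mathcal A(I)=(n_pa^2-2\mu)I$. The stability condition of [1], as stated in [2], implies $\mathcal A^*(Q)\prec-n_pQ$ for some $Q\succ0$. Taking traces gives $2\mu>n_p(1+a^2)$, so that condition needs $\mu>n_pa$ in any unit of time. Lemma 4.5 gives the rate $N^{-1/2}$ for $\mu>n_pa/2$, and a polynomial rate for every $\mu>0$.

### Proof of Theorem 4.3

We use the noncommutative Khintchine inequality with Buchholz's constant [15]; see also [16, Theorem 6.14]. For real matrices $Z_j$ of equal size, $Z=\sum_j\sigma_jZ_j$ and an integer $k\ge1$, it states that

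$$\mathbb E\operatorname{tr}\big[(ZZ^\top)^k\big]\le(2k-1)!!\,\max\Big\{\operatorname{tr}\Big[\Big(\sum_jZ_jZ_j^\top\Big)^k\Big],\ \operatorname{tr}\Big[\Big(\sum_jZ_j^\top Z_j\Big)^k\Big]\Big\}.\tag{3}$$

In the next lemma, the usual Hilbert space argument would give a factor $D$. The bound on the states reduces it to about $\sqrt D$.

**Lemma 4.6.** Let $D,M\ge1$ and $\alpha\in\mathbb R^N$. Let $\psi_j,\chi_j$ be Hilbert space vectors of squared norm at most $D$. Consider all pairs $(V,W)$ of operators into a common Euclidean space, of any dimension, such that

$$\|V\|_{HS},\|W\|_{HS}\le1,\qquad \|V\psi_j\|,\|W\chi_j\|\le M\quad\text{for all }j.$$

Then

$$\mathbb E_\sigma\sup_{V,W}\sum_j\sigma_j\alpha_j\langle W\chi_j,V\psi_j\rangle\le2M\sqrt{eD(1+\log D)}\,\|\alpha\|.$$

*Proof.* We may assume $\|\alpha\|=1$. Restricting to the spans of the vectors, we may also work in finite dimension. Put

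$$G=I+M^{-2}\sum_j\alpha_j^2\psi_j\psi_j^\top,\qquad G'=I+M^{-2}\sum_j\alpha_j^2\chi_j\chi_j^\top.$$

These matrices do not depend on $V$, $W$ or $\sigma$. We have

$$\|VG^{1/2}\|_{HS}^2=\|V\|_{HS}^2+M^{-2}\sum_j\alpha_j^2\|V\psi_j\|^2\le2,$$

and the same bound holds for $WG'^{1/2}$. Let $a_j=G^{-1/2}\psi_j$, $b_j=G'^{-1/2}\chi_j$ and $Z_j=\alpha_ja_jb_j^\top$. Then

$$\sum_j\sigma_j\alpha_j\langle W\chi_j,V\psi_j\rangle=\operatorname{tr}\big[(WG'^{1/2})^\top(VG^{1/2})Z\big]\le2\|Z\|.$$

Since $G,G'\succeq I$, we have $\|a_j\|^2,\|b_j\|^2\le D$. Also $\sum_j\alpha_j^2a_ja_j^\top=M^2(I-G^{-1})\preceq M^2I$. Hence

$$\sum_jZ_jZ_j^\top=\sum_j\alpha_j^2\|b_j\|^2a_ja_j^\top$$

has norm at most $DM^2$ and trace at most $D^2$. The trace of its $k$th power is therefore at most $D(DM^2)^k$. The same holds for $\sum_jZ_j^\top Z_j$. By (3) and $(2k-1)!!\le k^k$,

$$\mathbb E\|Z\|\le\sqrt k\,D^{1/(2k)}M\sqrt D.$$

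Take $k=\lfloor1+\log D\rfloor$, so that $D^{1/(2k)}\le\sqrt e$. ∎

*Proof of Theorem 4.3(a).* The value of $Y$ follows from (1) and the Cauchy–Schwarz inequality. Put $b=(n_p+1)c_1/\sqrt N$, fix $\tau\ge0$, and split (1) at the lag $\min\{\tau,T\}$.

By Lemma 3.3(i), the first part is the inner product of $(e^{\lambda t/2}w_t)_t$ with $(e^{-\lambda t/2}\varphi_t)_t$ over these lags. The two norms are at most $c_1$ and $(n_p+1)e^{(n_p-\lambda)\tau/2}L_u$. The second part has absolute value at most $ge^{-\mu\tau}L_u$. Since $\mathbb E\|\sum_j\sigma_jv_j\|\le(\sum_j\|v_j\|^2)^{1/2}$ in a Hilbert space,

$$R_S(\mathfrak L)\le L_u\big(be^{(n_p-\lambda)\tau/2}+ge^{-\mu\tau}\big).$$

If $\lambda=n_p$, take $\tau=T$. The second part is then absent and the bound is $L_ub$.

Otherwise, with $x=e^{\Delta\tau/2}$, we get $R_S(\mathfrak L)\le L_u(bx^{1-\theta}+gx^{-\theta})$ for all $x\ge1$. This also holds for $0<x<1$, because $R_S(\mathfrak L)\le gL_u$. Choose $x=\theta g/((1-\theta)b)$ and apply Theorem 4.2. ∎

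*Proof of Theorem 4.3(b).* Since $P,Q\succeq I$, we have $\|B(p)\|\le\sqrt{n_p+1}\,\beta$ and $\|C(p)\|\le\sqrt{n_p+1}\,\gamma$. Hence

$$\|h_{p,T}(t)\|\le M(n_p+1)c_0e^{-\mu t},\tag{4}$$

which gives $Y$.

Fix a lag $t$ and write $u_j(T-t)=\alpha_j(t)v_j$ with $\|v_j\|=1$. Factor the transition matrix in (1) at time $T-t/2$. By Lemma 3.3(ii),

$$h_{p_j,T}(t)u_j(T-t)=\alpha_j(t)\,\langle W_{t/2}\chi_j,V_{t/2}\psi_j\rangle.$$

Normalize by setting

$$V=\frac{e^{\lambda t/4}}{\beta}V_{t/2},\qquad W=\frac{e^{\lambda t/4}}{\gamma}W_{t/2},\qquad(\tilde\psi_j,\tilde\chi_j)=\frac{e^{(2\mu-\lambda)t/4}}{\sqrt{n_p+1}}(\psi_j,\chi_j).$$

The inner product then equals $(n_p+1)c_0e^{-\mu t}\langle W\tilde\chi_j,V\tilde\psi_j\rangle$. We have $\|V\|_{HS},\|W\|_{HS}\le1$ and $\|\tilde\psi_j\|^2,\|\tilde\chi_j\|^2\le e^{\Delta t/2}$. Exponential stability on each half gives $\|V\tilde\psi_j\|,\|W\tilde\chi_j\|\le M$.

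So Lemma 4.6 applies with $D=e^{\Delta t/2}$. Put $f(s)=\min\{1,\,4e(1+s)e^s/N\}$. Taking the better of that lemma and (4), we obtain

$$\mathbb E_\sigma\sup_\Sigma\frac1N\sum_j\sigma_jh_{p_j,T}(t)u_j(T-t)\le M(n_p+1)c_0e^{-\mu t}\sqrt{f(\Delta t/2)}\;\frac{\|\alpha(t)\|}{\sqrt N}.\tag{5}$$

Integrate over $t$ and use Cauchy–Schwarz with $\int_0^T\|\alpha(t)\|^2dt\le NL_u^2$. After the substitution $s=\Delta t/2$, this gives

$$R_S(\mathfrak L)\le Y\rho,\qquad\rho^2=2\theta\int_0^\infty e^{-2\theta s}f(s)\,ds.$$

If $\theta>1/2$, the second term of the minimum gives $\rho^2\le16e\theta^2/((2\theta-1)^2N)$.

If $\theta\le1/2$, split the integral at $s_0=\log(N/\log(eN))\ge0$. Use $f(s)\le4e\log(eN)e^s/N$ below $s_0$ and $f\le1$ above it. With $1/0=\infty$,

$$\rho^2\le\Big(\frac{\log(eN)}N\Big)^{2\theta}\Big(1+4e\min\Big\{\frac1{1-2\theta},\ \log(eN)\Big\}\Big).$$

These estimates imply the stated values of $r_N$, and Theorem 4.2 finishes the proof. ∎

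**Remark 4.7 (Persistent inputs).** Suppose that $\|u(t)\|\le K_u$ is known in place of the energy bound. Then $\|\alpha(t)\|\le\sqrt NK_u$ in (5). Hence (2) holds with

$$Y=\frac{M(n_p+1)c_0K_u}{\mu},\qquad r_N=Y\theta\int_0^\infty e^{-\theta s}\sqrt{f(s)}\,ds.$$

The same splitting gives the same orders in $N$, with an extra factor $\sqrt{\log(eN)}$ when $\theta=1/2$.

## 5. Connection to shattering and neural ODEs

Our lower bounds come from a scale-sensitive form of shattering.

**Definition 5.1.** A family *fits $n$ points at scale $\varepsilon>0$* if there are a horizon $T$ and pairs $(u_j,p_j)_{j=1}^n$, with $\|u_j\|_{L_2}\le L_u$, that have the following property. For every $\sigma\in\{\pm1\}^n$, some member $\Sigma$ satisfies $|y_\Sigma(u_j,p_j)(T)-\varepsilon\sigma_j|\le\varepsilon/4$ for all $j$.

**Lemma 5.2.** Let $\mathfrak L$ fit $2N$ points at scale $\varepsilon\le c_2$, and let $\ell(y',y)=|y'-y|$. Then for some distribution, the left side of (2) is at least $\varepsilon/2$ for every sample. Moreover, for every learning algorithm there is a distribution on which its expected risk exceeds $\inf_{\mathfrak L}\mathcal L$ by at least $\varepsilon/4$.

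*Proof.* Draw the inputs uniformly from the $2N$ points. At least half of the points are unseen.

For the first claim, give every point the label $\varepsilon$. Choose $\sigma=1$ on the sample and $\sigma=-1$ elsewhere. Then $\mathcal L_N\le\varepsilon/4$ and $\mathcal L\ge7\varepsilon/8$.

For the second claim, use the labels $\varepsilon\sigma_j$ with $\sigma$ uniformly random. Any prediction at an unseen point has expected loss at least $\varepsilon$, so the expected risk is at least $\varepsilon/2$. For every $\sigma$ we have $\inf_{\mathfrak L}\mathcal L\le\varepsilon/4$. ∎

**Theorem 5.3.** Fix $n_p\ge1$, $\lambda\le n_p$, $\mu>0$ and positive constants $c_0,c_1,g,a,L_u$. For all large $N$, the family of all single-input systems satisfying the indicated assumption fits $2N$ points at the following scale.

(a) For Assumption 3.1, $\ \varepsilon=\tfrac12L_u\,g^{1-\theta}\big((n_p+1)c_1/\sqrt N\big)^\theta$.

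(b) For Assumption 3.2 with $M=1$, $\ \varepsilon\ge c_0L_uN^{-\theta}e^{-O(\sqrt{\log N})}$. The implied constant depends only on $n_p$, $\lambda$ and $\mu$.

(c) For Assumption 4.4, $\ \varepsilon\ge c_0L_uN^{-2.27\mu/(n_pa)}$.

The proof is in Appendices B and C. By part (a), the value of $r_N$ in Theorem 4.3(a) is optimal up to an absolute constant for large $N$. By part (b), the exponent in Theorem 4.3(b) is optimal for $\theta\le1/2$, so the threshold $n_p-2\mu$ cannot be lowered.

For $\theta>1/2$, the order $N^{-1/2}$ is optimal for the usual reason. Take two systems with outputs $\pm\varepsilon$ at one input, and labels $\varepsilon\sigma_j$ with fair signs. The gap is then $\varepsilon|N^{-1}\sum_j\sigma_j|$.

**Remark 5.4 (Marginal stability).** The discussion in [1] anticipates analogous results for marginally stable systems. The classical sinusoid example rules out a vanishing bound that is uniform in $T$. Let $\Omega=\begin{pmatrix}0&-1\\1&0\end{pmatrix}$ and consider

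$$\dot x=\omega p\,\Omega x+e_1u,\qquad y=e_1^\top x,\qquad\omega\in[0,1].$$

With $u=1_{[0,1]}$, $p_j=1_{(1,1+10^j]}$ and $T=1+10^{2N}$, the outputs are $\cos(10^j\omega)$. One can choose nested intervals of lengths $1.4\cdot10^{-j}$ on which $10^j\omega$ lies within $0.7$ of a multiple of $\pi$ of prescribed parity. Since $\cos0.7>3/4$, this family fits $2N$ points at scale $1$ for every $N$.

Finally, consider the neural ODEs of [1, Section 5]. Each has output $y_\Sigma(u,\phi(u))(T)$, where $\Sigma\in\mathfrak L$ and $\phi$ belongs to a fixed set $\mathcal M$ of scheduling maps. If $\mathcal M$ is finite, apply Theorem 4.3 to each $\phi$ and take a union bound. Then (2) holds for these neural ODEs with $\log(|\mathcal M|/\delta)$ in place of $\log(1/\delta)$, under either of our stability assumptions.

## 6. Discussion

Any positive decay rate, together with bounded system norms, gives a PAC bound free of the horizon and the state dimension. The optimal exponent is $\theta/2$ under input-output bounds and $\min\{\theta,1/2\}$ under primal and dual certificates. The constructions in Theorem 5.3 let the dimension and the horizon grow with $N$, so they concern bounds that are uniform in both.

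Two questions remain open. For $\theta\le1/2$, the upper and lower bounds under Assumption 3.2 differ by a factor $N^{o(1)}$. Under Assumption 4.4, we locate the value of $\mu/(n_pa)$ at which the rate $N^{-1/2}$ begins only between $0.22$ and $0.5$.

## Appendix A. Proof of Lemma 3.3

Let $\mathcal F_t=\bigoplus_IL_2(\{0<s_1<\dots<s_{|I|}<t\})$, with summand $\mathbb R$ for the empty word. For $q\in L_2([0,t],\mathbb R^{n_p})$, define $\mathcal E(q)\in\mathcal F_t$ by $\mathcal E(q)_I(s)=\prod_rq_{i_r}(s_r)$. Words of length $k$ contribute $\langle q,q'\rangle^k/k!$ to $\langle\mathcal E(q),\mathcal E(q')\rangle$. Thus $\|\mathcal E(q)\|\le e^{n_pt/2}$ when $q$ takes values in $[-1,1]^{n_p}$.

Iterating the variation of constants formula gives the absolutely convergent series

$$\Phi_p(t_0+t,t_0)=\sum_I\int\Gamma_I(t,s)\,\mathcal E(p(t_0+\cdot))_I(s)\,ds.\tag{6}$$

Write $\bar p=(1,p)$, so that $\|\bar p\|^2\le n_p+1$. Part (i) follows from (6) with

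$$w_t=\big(C_l\Gamma_I(t,\cdot)B_{l'}\big)_{l,I,l'},\qquad\varphi_t=\bar p(T)\otimes\mathcal E(p(T-t+\cdot))\otimes\bar p(T-t)\otimes u(T-t).$$

For part (ii), let $V_t$ and $W_t$ be the integral operators into the state space with kernels $(\Gamma_IB_l)_{I,l}$ and $(\Gamma_I^\top C_l^\top)_{I,l}$. By (6), the required identities hold with

$$\psi=\mathcal E(p(t_0+\cdot))\otimes\bar p(t_0)\otimes v,\qquad\chi=\mathcal E(p(t_0+\cdot))\otimes\bar p(t_0+t).$$

Variation of constants also gives

$$e^{t\mathcal A}(P)=\sum_I\int\Gamma_IP\Gamma_I^\top ds,\qquad e^{t\mathcal A^*}(Q)=\sum_I\int\Gamma_I^\top Q\Gamma_I\,ds.$$

Both semigroups therefore preserve the semidefinite order, and

$$\frac d{dt}\big[e^{\lambda t}e^{t\mathcal A^*}(Q)\big]=e^{\lambda t}e^{t\mathcal A^*}\big(\mathcal A^*(Q)+\lambda Q\big)\preceq0.$$

Hence $e^{t\mathcal A^*}(I)\preceq e^{t\mathcal A^*}(Q)\preceq e^{-\lambda t}Q$. It follows that

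$$\|V_t\|_{HS}^2=\sum_l\operatorname{tr}\big(B_l^\top e^{t\mathcal A^*}(I)B_l\big)\le\beta^2e^{-\lambda t}.$$

In the same way, $\|W_t\|_{HS}^2=\sum_lC_le^{t\mathcal A}(I)C_l^\top\le\gamma^2e^{-\lambda t}$. ∎

## Appendix B. Proof of Theorem 5.3(a)

From now on $\mathbf 1$ denotes an all-ones vector and $E_{r,s}$ a matrix unit.

**Step 1: kernels of systems are dense.** Let $\Lambda=n_p+2\mu$. Consider the Hilbert space of all measurable $w=(w_t)$ with $w_t\in\mathcal H_t$ and $\int_0^\infty e^{\Lambda t}\|w_t\|^2dt<\infty$. The formulas of Lemma 3.3(i) define outputs and both system norms for every such $w$. These quantities are continuous in $w$.

Fix a component $(l,I,l')$ with $|I|=k$. Use the gaps $v_0=s_1,\ v_1=s_2-s_1,\dots,\ v_k=t-s_k$ as variables. In these variables the component is $L_2(\mathbb R_+^{k+1},e^{\Lambda\sum v_r}dv)$. For $\nu_r>\Lambda/2$, take

$$A_0=-\operatorname{diag}(\nu_0,\dots,\nu_k),\qquad A_i=\sum_{r:\,i_r=i}E_{r,r-1},\qquad B_{l'}=e_0,\qquad C_l=e_k^\top,$$

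with the other input and output matrices equal to zero. The kernel of this system is $e^{-\sum\nu_rv_r}$ in the chosen component and zero elsewhere.

These exponentials span a dense subspace, by uniqueness of the Laplace transform. Parallel connections realize linear combinations. It therefore suffices to find, for each $\sigma$, an element $w$ with outputs $\varepsilon\sigma_j$ that satisfies both norm bounds strictly.

**Step 2: the kernel.** Let $b=(n_p+1)c_1/\sqrt N$ and define $\tau$ by $e^{\Delta\tau/2}=g/b$. For large $N$ we have $n_p\tau\ge2$. Put

$$\zeta=\varepsilon/L_u=\tfrac12ge^{-\mu\tau}=\tfrac12be^{(n_p-\lambda)\tau/2},\qquad\Xi(z)=e^z-1-z,\qquad X=\Xi(n_p\tau)>\tfrac12e^{n_p\tau}.$$

Choose pairwise orthogonal step functions $f_1,\dots,f_{2N}:[0,\tau]\to\{\pm1\}$ that equal $1$ near $\tau$. Let $q_j=f_j\mathbf 1$, with values in $\mathbb R^{n_p}$.

Let $\eta>0$ be small. For $t\in[\tau,\tau+\eta]$, let $q_j^t$ be zero on $[0,t-\tau)$ and then follow $q_j$. Let $\mathcal E_{\ge2}$ be $\mathcal E$ with the words of length $0$ and $1$ removed. Set

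$$w_t=\frac{\zeta}{\sqrt\eta\,X(n_p+1)^2}\sum_{j=1}^{2N}\sigma_j\,\mathbf 1\otimes\mathcal E_{\ge2}(q_j^t)\otimes\mathbf 1$$

for these $t$, and $w_t=0$ otherwise.

**Step 3: the norm bounds.** The vectors $\mathcal E_{\ge2}(q_j^t)$ are orthogonal, each with squared norm $X$. So for small $\eta$,

$$\|w\|_{\lambda,H_2}^2\le e^{|\lambda|\eta}\,\frac{2N\zeta^2e^{\lambda\tau}}{X(n_p+1)^2}=e^{|\lambda|\eta}\,c_1^2\,\frac{e^{n_p\tau}}{2X}<c_1^2.$$

For an arbitrary scheduling signal and horizon, put $z_j=\langle q_j^t,p(T-t+\cdot)\rangle$. Bessel's inequality gives $\sum_jz_j^2\le(n_p\tau)^2$. Hence $\sum_j|z_j|^k\le(n_p\tau)^k$ for all $k\ge2$, and so $\sum_j|\Xi(z_j)|\le X$. Therefore $|h_{p,T}(t)|\le\zeta/\sqrt\eta$ on $[\tau,\tau+\eta]$. For small $\eta$ this gives $\|w\|_{\mu,\mathrm{pk}}\le\zeta e^{\mu(\tau+\eta)}<g$.

**Step 4: the points.** Take $T=\tau+\eta$ and $u_j=L_u\eta^{-1/2}1_{[0,\eta]}$. Let $p_j$ equal $\mathbf 1$ on $[0,\eta)$ and then follow $q_j$. By orthogonality, $h_{p_j,T}(t)=\sigma_j\zeta/\sqrt\eta$ for $t\in(\tau,T]$. The output is $\varepsilon\sigma_j$. ∎

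## Appendix C. Proof of Theorem 5.3(b) and (c)

We first design time-varying systems and then make them time-invariant with a clock.

### C.1. The clock

A *program* consists of unit vectors $b,c$ and matrices $F_0(t),\dots,F_{n_p}(t)$ that are constant on each of $J$ half-open intervals partitioning $[0,T+1)$, where $T\ge1$. Write $F(t,p)=F_0(t)+\sum_ip_iF_i(t)$. We require

$$F(t,p)+F(t,p)^\top\preceq0,\qquad\|F(t,p)\|\le\bar F\qquad\text{for }p\in[-1,1]^{n_p},$$

with $\bar F>0$. Let $\Psi_p$ be the transition matrix of $\dot z=F(t,p(t))z$ from $0$ to $T$.

Let $1/\eta\ge2$ be an integer and let $K$ be a multiple of it. Define a time-invariant LPV system $\Sigma_K$ with blocks $x_k$, $0\le k<K(T+1)$, by setting $x_{-1}=0$ and

$$\dot x_k=K(x_{k-1}-x_k)+\big(F(k/K,p)-\mu I\big)x_k+\frac{1_{\{k<K\eta\}}}{\sqrt{K\eta}}\,bu,\qquad y=\frac1{2\sqrt{K\eta}}\sum_{|k/K-T|<2\eta}c^\top x_k.$$

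The shift is a contraction, so $A(p)+A(p)^\top\preceq-2\mu I$. In particular $\|\Phi_p(t,s)\|\le e^{-\mu(t-s)}$. Also $\|B_0\|=1$ and $\|C_0\|\le1$, and the other $B_l,C_l$ vanish.

**Lemma C.1.** Let $u(s)=L_u\eta^{-1/2}e^{-\mu s}1_{[0,\eta]}(s)$ and $\varepsilon_0=\frac12L_u\sqrt\eta\,e^{-\mu T}$. For all large $K$ and all $p$,

$$\big|y_{\Sigma_K}(u,p)(T)/\varepsilon_0-c^\top\Psi_pb\big|\le10\eta J\bar F.$$

*Proof.* Let $\mathcal N$ be a Poisson process of rate $K$. For $s\in[0,\eta]$ and $0\le k<K\eta$, put $\kappa(t)=(k+\mathcal N(t-s))/K$. Let $\Psi^\kappa$ be the transition matrix of $\dot z=F(\kappa(t),p(t))z$ from $s$ to $T$, with $F$ extended by zero.

Expand the transition matrix of $\Sigma_K$ in powers of the shift term. Its $(l,k)$ block from $s$ to $T$ is

$$e^{-\mu(T-s)}\,\mathbb E\big[1_{\{K\kappa(T)=l\}}\Psi^\kappa\big].$$

Hence $y_{\Sigma_K}(u,p)(T)/\varepsilon_0$ is the uniform average, over $s$ and $k$, of $\mathbb E\big[1_{\{|\kappa(T)-T|<2\eta\}}c^\top\Psi^\kappa b\big]$.

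By Kolmogorov's maximal inequality, $|\kappa(t)-t|<2\eta$ on all of $[s,T]$, except with probability at most $T/(K\eta^2)$. On this event $F(\kappa(t),\cdot)=F(t,\cdot)$ outside a set of times of measure at most $4\eta J$. All transition matrices involved are contractions, so variation of constants gives

$$\|\Psi^\kappa-\Psi_p\|\le\eta\bar F+8\eta J\bar F\le9\eta J\bar F.$$

The exceptional event contributes at most $2T/(K\eta^2)$, which tends to zero as $K$ grows. ∎

### C.2. Proof of part (b)

**The program.** Put

$$m=\big\lceil\sqrt{\log_2(2N)}\,\big\rceil,\qquad d=2^m,\qquad\tau=\Big\lfloor\frac{\log(1+d)}\Delta\Big\rfloor+1.$$

Then $d^m\ge2N$ and $e^{\Delta\tau}>1+d$. Let $H$ be a $d\times d$ Hadamard matrix with entries $\pm1$. For $j\in\{1,\dots,d\}^m$, let $v_j$ be the tensor product of the rows $j_1,\dots,j_m$ of $H/\sqrt d$. These vectors form an orthonormal basis of $(\mathbb R^d)^{\otimes m}$. Given signs $\sigma_j$, the matrix $U=\sum_j\sigma_jv_jv_j^\top$ is symmetric and orthogonal.

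For $r\le m$, let $\Pi_{r,l}$ project onto the $l$th coordinate of the $r$th tensor factor. Let $\Pi_{m+r,l}=U\Pi_{r,l}U$.

The program acts on $(\mathbb R^d)^{\otimes m}\otimes\mathbb R^{2m+1}$, with the last factor indexed by $0,\dots,2m$. It has $2m$ rounds. Each round consists of $d$ slots of length $1/d$ followed by a pause of length $\tau$, so $T+1=2m(\tau+1)$.

- In slot $l$ of round $r$, set $F_0=-\frac{n_p}2I-\frac d2\,\Pi_{r,l}\otimes I$ and $F_1=d\,\Pi_{r,l}\otimes E_{r,r-1}$. Set $F_i=0$ for $i\ge2$.
- In a pause, set $F_0=-n_pI$ and $F_i=I$ for $i\ge1$.

Since $\|E_{r,r-1}+E_{r-1,r}\|=1$, we have $F+F^\top\preceq0$ throughout. We may take $J=2m(d+1)$ and $\bar F=2n_p+2d$. With $v=d^{-m/2}\mathbf 1$, let $b=v\otimes e_0$ and $c=Uv\otimes e_{2m}$.

**The outputs.** Let $p_j=H_{j_r,l}\mathbf 1$ in slot $l$ of rounds $r$ and $m+r$, and let $p_j=\mathbf 1$ in the pauses. These signals do not depend on $\sigma$.

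The pauses then act as the identity. Since $E_{r,r-1}^2=0$, round $r$ acts as

$$e^{-(n_p+1)/2}(I+D_r\otimes E_{r,r-1}),$$

where $D_r=\sum_lH_{j_r,l}\Pi_{r,l}$ and $D_{m+r}=UD_rU$ for $r\le m$. The diagonal matrix $D=D_m\cdots D_1$ maps $v$ to $v_j$. To pass from $e_0$ to $e_{2m}$, the second summand must be used in every round. Therefore

$$c^\top\Psi_{p_j}b=e^{-m(n_p+1)}\,v^\top U(UDU)Dv=e^{-m(n_p+1)}\,v_j^\top Uv_j=e^{-m(n_p+1)}\sigma_j.\tag{7}$$

**The certificates.** Take $K$ divisible by $d$, and so large that $(1+\Delta/K)^{K\tau}\ge1+d$. We look for $Q=\operatorname{diag}(Q_k)$, with $Q_k=0$ beyond the last block. We have $2x_k^\top Q_kx_{k-1}\le x_k^\top Q_kx_k+x_{k-1}^\top Q_kx_{k-1}$ and $2\mu-\lambda=\Delta-n_p$. So $\mathcal A^*(Q)\preceq-\lambda Q$ follows if, for every $k$,

$$K(Q_{k+1}-Q_k)+F_0^\top Q_k+Q_kF_0+\sum_{i\ge1}F_i^\top Q_kF_i\preceq(\Delta-n_p)Q_k,\tag{8}$$

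where $F_i=F_i(k/K)$.

During the slots of round $r$, let $\omega_l(t)$ be the length of the part of slot $l$ that lies after $t$. Set

$$Q_k=I+d^2\sum_l\omega_l(k/K)\,\Pi_{r,l}\otimes E_{r-1,r-1}.$$

This is at most $(1+d)I$, and it equals $I$ when the slots end. In slot $l$,

$$K(Q_{k+1}-Q_k)=-d^2\,\Pi_{r,l}\otimes E_{r-1,r-1}=-F_1^\top Q_kF_1.$$

Also $F_0$ commutes with $Q_k$, so $F_0^\top Q_k+Q_kF_0\preceq-n_pQ_k$. This proves (8) in the slots.

In a pause starting at $k_0/K$, set $Q_k=\min\{1+d,(1+\Delta/K)^{k-k_0}\}I$. By the choice of $K$, we have $Q_{k+1}\preceq(1+\Delta/K)Q_k$, including at the last block of the pause. The other terms on the left of (8) sum to $-n_pQ_k$. This proves (8) in the pauses.

The dual inequality is the same inequality for the transposed system. After reversing the order of the blocks, that system comes from the program run backwards, with $E_{r-1,r}$ in place of $E_{r,r-1}$. Consecutive groups of slots are still separated by full pauses. The same construction, with $E_{r,r}$ in place of $E_{r-1,r-1}$, therefore gives $P$. Thus $I\preceq P,Q\preceq(1+d)I$.

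**The scale.** Multiply the output matrix by $c_0/(1+d)$. Assumption 3.2 then holds with $M=1$, $\beta=\sqrt{1+d}$ and $\gamma=c_0/\sqrt{1+d}$.

Choose $1/\eta=\lceil40J\bar Fe^{m(n_p+1)}\rceil=e^{O(m)}$, and then take $K$ large. By Lemma C.1 and (7), the family fits $2N$ points at scale

$$\varepsilon=\frac{c_0L_u\sqrt\eta}{2(1+d)}\,e^{-m(n_p+1)}e^{-\mu T}.$$

Finally, $\mu T=\theta m^2\log2+O(m)=\theta\log N+O(\sqrt{\log N})$. This gives the stated bound. ∎

### C.3. Proof of part (c)

Let $m=\lceil\log_2(2N)\rceil$. Let $\Omega_r$ act as the matrix $\Omega$ of Remark 5.4 on the $r$th factor of $(\mathbb R^2)^{\otimes m}$. Put $b=e_1^{\otimes m}$. For $j\in\{\pm1\}^m$, put

$$R_j=\exp\Big(\frac\pi4\sum_rj_r\Omega_r\Big),\qquad v_j=R_jb.$$

The $v_j$ form an orthonormal basis. Let $U=\sum_j\sigma_jv_jv_j^\top$ and $c=Ub$.

Use $2m$ steps of length $\pi/(4n_pa)$, so that $T=m\pi/(2n_pa)$. Set $F_0=0$. For $i\ge1$ and $r\le m$, set $F_i=a\Omega_r$ in step $r$ and $F_i=-aU\Omega_rU$ in step $m+r$. Set $F_i=0$ after time $T$.

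Let $p_j=j_r\mathbf 1$ in steps $r$ and $m+r$. Then $\Psi_{p_j}=UR_j^\top UR_j$, so $c^\top\Psi_{p_j}b=\sigma_j$.

Apply Lemma C.1 with $J=2m+1$, $\bar F=n_pa$ and $1/\eta=\lceil40J\bar F\rceil+2$, and multiply the output matrix by $c_0$. The resulting systems satisfy Assumption 4.4. They fit $2N$ points at scale

$$\tfrac12c_0L_u\sqrt\eta\,e^{-\mu T}\ \ge\ \tfrac12c_0L_u\sqrt\eta\,(4N)^{-\frac{\pi}{2\log2}\frac{\mu}{n_pa}}.$$

Since $1/\eta=O(\log N)$ and $\pi/(2\log2)<2.27$, the claim follows for large $N$. ∎
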